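# Optimal Error Bounds for Top-$k$ Episode Discovery over Dynamically Changing Event Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an event stream can be examined only one batch at a time, the most frequent episodes of a window must be inferred from the most frequent episodes of its batches. Patnaik, Ramakrishnan, Laxman and Chandramouli proposed using the episodes that are top-$k$ in at least $v$ of the $m$ batches, and bounded the resulting error in terms of a separation parameter $\varphi$. In this paper we determine the worst-case error up to an absolute constant. Our bound never exceeds theirs, and for $\varphi\le m$ it is smaller by a factor $\Omega(\sqrt{m\varphi}/(m-v+1))$. We also weaken their separation hypothesis to $\varphi\ge1$, which is best possible. The guarantee is achieved by a vote over the batchwise top-$k$ lists, with no deeper mining. We extend it to arbitrary mining depths and prove matching lower bounds for all algorithms that mine to depth at most $m/25$. For $\varphi\le m/625$, no streaming algorithm with memory sublinear in the alphabet size improves on the vote by more than a constant factor.

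## 1 Introduction

Event logs from communication networks and neuronal recordings are often too long to keep. A miner processes the current batch, retains a summary, and discards the events. The user, however, wants the $k$ most frequent patterns over a window of $m$ batches, and these need not lead in any single batch.

Patnaik et al. [1] obtained guarantees for this problem from two deterministic properties of the stream. Frequencies change by at most $\Delta$ between consecutive batches, and in each batch at most $(1+\epsilon)k$ episodes lie above, or within $\varphi\Delta$ of, the $k$th highest frequency. Their main theorem says that, for sufficiently large $\varphi$, the episodes that are top-$k$ in at least $v$ batches give the window top-$k$ with at most $\epsilon km/\mu$ errors, where $\mu\le\min\{m-v+1,\varphi/2\}$. For fixed $\varphi$ this bound is linear in $m$. Their algorithm mines $2(m-v)\Delta$ below the $k$th frequency of every batch.

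We find the correct order of the error. Put $d=m-v$, $e=\lfloor\epsilon k\rfloor$ and

$$
M=\min\Big\{k,\frac{em}{\varphi}\Big\},\qquad
E_D=\min\Big\{M,\ \frac{em+dM}{\max\{\sqrt{m\varphi},\,D\}}\Big\}. \tag{1}
$$

We show that the best worst-case error of an algorithm that mines $D\Delta$ below the $k$th frequency is $\Theta(E_D)$. This holds with absolute constants for all $v$, all $1\le\varphi\le m$ and all $0\le D\le m/25$, provided $m\ge625$ and $k,e\ge2$.

For instance, at $v=m$ the bound $\epsilon km$ of [1] becomes $O(\epsilon k\sqrt{m/\varphi})$. Formula (1) also shows that mining to any depth below $\sqrt{m\varphi}$ is no better, in order of magnitude, than reading only the batchwise top-$k$.

The upper bounds rest on two ideas. First, a few evenly spaced batches confine all turnover of the top-$k$ to a small set of episodes. Second, we charge a missed episode for all the time it spends near or above the $k$th frequency, whereas [1] charges only for the time it spends just below.

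## 2 Preliminaries

An event sequence is a time-ordered list of symbols from a finite alphabet. An $\ell$-node *episode* [4] is a partially ordered set of $\ell$ nodes labelled by symbols. It is *serial* if the order is total. An occurrence matches the nodes to events in a way that respects labels and order. As in [1], the frequency of an episode is the largest number of its non-overlapped occurrences.

We fix a finite class of at least $k$ episodes of size $\ell$, and number the batches of the current window $1,\dots,m$. Let $f^t(\alpha)$ be the frequency of $\alpha$ in batch $t$, and let $f^t_k$ be the $k$th largest frequency in that batch. The *window frequency* is $f^W(\alpha)=\sum_t f^t(\alpha)$.

**Definition 1 (Rate of change [1]).** The window has maximum rate of change $\Delta>0$ if $|f^{t+1}(\alpha)-f^t(\alpha)|\le\Delta$ for all $\alpha$ and all $t<m$.

We measure frequencies by their *height* and *total height*,

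$$
x_t(\alpha)=\frac{f^t(\alpha)-f^t_k}{\Delta},\qquad \sigma(\alpha)=\sum_{t=1}^m x_t(\alpha).
$$

Ranking by $\sigma$ is the same as ranking by $f^W$. Write

$$
T_t=\{\alpha:x_t(\alpha)\ge0\},\qquad S_t=\{\alpha:x_t(\alpha)\ge-\varphi\}.
$$

Thus $T_t$ is the top-$k$ of batch $t$, ties included, and $|T_t|\ge k$. The set $S_t\setminus T_t$ is the *band gap* of batch $t$.

**Definition 2 (Separation [1]).** Batch $t$ has top-$k$ separation $(\varphi,\epsilon)$ if $|S_t|\le(1+\epsilon)k$, or equivalently $|S_t|\le k+e$.

**Definition 3 (Persistence [1]).** An episode is $(v,k)$-persistent, for $1\le v\le m$, if it belongs to at least $v$ of the sets $T_t$. We denote the set of these episodes by $\mathcal P$.

## 3 Problem Statement

Call a window *admissible* if it has maximum rate of change $\Delta$, all its batches have separation $(\varphi,\epsilon)$, and $|\mathcal P|\ge k$. The last condition is automatic for $v=1$.

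Let $T^*$ consist of the $k$ episodes of largest window frequency, with ties broken by an arbitrary fixed order. The error of a set $O$ of $k$ episodes is

$$
\operatorname{err}(O)=|T^*\setminus O|=|O\setminus T^*|.
$$

**Problem 1.** Given the batches of an admissible window one at a time, report $k$ episodes with the smallest possible error.

The benchmark is Theorem 3 of [1]. It assumes

$$
\frac\varphi2>\max\Big\{1,\frac{d(d+1)}m\Big\} \tag{2}
$$

and concludes that the $k$ most frequent members of $\mathcal P$ have error at most

$$
\frac{\epsilon km}{\mu},\qquad \mu=\min\Big\{d+1,\ \frac\varphi2,\ \frac{\sqrt{1+2m\varphi}-1}{2}\Big\}. \tag{3}
$$

To compare all algorithms of a given mining effort, we use the following model.

**Definition 4 (Depth-$D$ miner).** In each batch, a depth-$D$ miner is shown the episodes of height at least $-D$, together with their frequencies. It is also given all later frequencies of any episode it has been shown. Its output is an arbitrary, possibly randomized, function of this information.

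The persistent episodes and their window frequencies are available at depth $2d$ [1, Theorem 2].

## 4 Method

Some separation is necessary for any bound that vanishes with $\epsilon$.

**Example 1 (Failure for $\varphi<1$).** Take $\ell=1$, $m=5$, $\Delta=1$ and two groups of $k$ symbols. Each symbol in the first group has batch frequencies $(3,3,3,2,1)$, and each in the second has $(2,2,2,3,4)$. Every batch has separation $(\varphi,0)$ for every $\varphi<1$. For $v=3$, the set $\mathcal P$ is the first group. The window frequencies are $12$ and $13$, so $\operatorname{err}(\mathcal P)=k$.

For the rest of this section, the window is admissible and $\varphi\ge1$. Set

$$
p=\lfloor\varphi\rfloor,\quad q=\lceil m/p\rceil,\quad K=\min\{k,(2q-1)e\},\quad a=\lfloor\varphi/2\rfloor,\quad w=\max\{d-a,0\}.
$$

Let $g$ be the smaller of $m$ and the least integer $j\ge0$ for which $j(j+1)>m\varphi-d(d+1)$.

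### 4.1 The Course of a Single Episode

The first lemma collects calculations from Lemmas 1–3 and Theorems 2–3 of [1] in the form we need. The calculation in part 3 is applied there only to episodes that never reach the top-$k$.

We use an elementary inequality. If $J$ is a proper subset of the batches, $J^c$ is its complement in the window, and $|J|=j$, then

$$
\sum_{t\in J}2\operatorname{dist}(t,J^c)\le j(j+1). \tag{4}
$$

Indeed, each maximal run of $n$ consecutive batches in $J$ has a neighbour in $J^c$, so it contributes at most $n(n+1)$. This expression is superadditive in $n$.

**Lemma 1.**

1. Heights change by at most $2$ between consecutive batches.
2. If $\alpha\in\mathcal P$, then $x_t(\alpha)\ge-2d$ for all $t$, and $\sigma(\alpha)\ge-d(d+1)$.
3. If $\sigma(\beta)\ge-d(d+1)$, then $\beta\in S_t$ for at least $g$ values of $t$.
4. An episode that is in some $T_s$ and outside some $S_t$ lies in the band gap of at least $a$ batches.

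*Proof.* (1) If every entry of a list changes by at most $\Delta$, so does its $k$th largest entry.

(2) Let $J$ be the set of at most $d$ batches in which $\alpha$ is not top-$k$. By part 1, $x_t(\alpha)\ge-2\operatorname{dist}(t,J^c)\ge-2d$. Sum the first inequality and use (4).

(3) Let $J=\{t:\beta\in S_t\}$ and $j=|J|$. We may assume $j<m$. Then $x_t(\beta)<-\varphi+2\operatorname{dist}(t,J^c)$ for every $t$. By (4), $-d(d+1)\le\sigma(\beta)<-m\varphi+j(j+1)$, so $j\ge g$.

(4) Choose such $s,t$ with $|s-t|$ minimal. The episode is in the band gap of every batch strictly between them. Part 1 gives $2|s-t|>\varphi$, so $|s-t|\ge a+1$. ∎

### 4.2 Turnover of the Top-$k$

Many episodes can move simultaneously, so we need a statement about all of them together. The next lemma obtains one by inspecting only $q$ batches.

**Lemma 2.** There are sets of episodes $X\subseteq Y$ such that:

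1. $|X|\ge k-(q-1)e$ and $|Y|\le k+qe$;
2. $X\subseteq S_t$ and $T_t\subseteq Y$ for every $t$;
3. $f^t(\alpha)>f^t(\beta)$ for all $\alpha\in X$, all $\beta\notin Y$ and every $t$.

*Proof.* Define checkpoints $c_i=\min\{m,(i-1)p+\lceil p/2\rceil\}$ for $1\le i\le q$. Consecutive checkpoints are at most $p$ apart, and every batch is within $p/2$ of a checkpoint. Put

$$
X=\bigcap_i T_{c_i},\qquad Y=\bigcup_i S_{c_i}.
$$

Take two consecutive checkpoints and name them $s,t$ so that $f^s_k\ge f^t_k$. Every $\alpha\in T_s$ satisfies

$$
f^t(\alpha)\ge f^s_k-p\Delta\ge f^t_k-\varphi\Delta,
$$

so $T_s\subseteq S_t$. Hence $T_s\cup T_t\subseteq S_t$ has at most $k+e$ members, and $S_s\cap S_t\supseteq T_s$ has at least $k$. It follows that each of

$$
T_s\setminus T_t,\quad T_t\setminus T_s,\quad S_s\setminus S_t,\quad S_t\setminus S_s
$$

has at most $e$ members. Each checkpoint after the first therefore removes at most $e$ episodes from the intersection and adds at most $e$ to the union. This proves part 1.

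Now let $t$ be any batch and $c$ a checkpoint with $|t-c|\le\varphi/2$. Heights at $t$ and $c$ differ by at most $\varphi$, which proves part 2. If $\alpha\in X$ and $\beta\notin Y$, then $f^c(\alpha)-f^c(\beta)>\varphi\Delta$. This difference changes by at most $2|t-c|\Delta\le\varphi\Delta$ between $c$ and $t$, which proves part 3. ∎

The sets $S_t$ can accommodate more than $e$ episodes besides a chosen set of $k$ only when chosen episodes leave. Lemma 2 limits how many can do so.

**Lemma 3.** Let $O\subseteq\mathcal P$ with $|O|=k$. Let $n$ be the number of members of $O$ that lie outside some $S_t$. Then $\operatorname{err}(O)\le K$, $n\le K$, and

$$
\sum_{t=1}^m|S_t\setminus O|\le em+wn. \tag{5}
$$

*Proof.* Part 2 of Lemma 2 gives $O\subseteq Y$, so part 1 gives $|O\setminus X|\le K$. Members of $X$ lie in every $S_t$, so $n\le K$.

If $T^*\subseteq Y$, then $\operatorname{err}(O)\le\min\{k,|Y|-k\}\le K$. Otherwise part 3 of Lemma 2 forces $X\subseteq T^*$, and $\operatorname{err}(O)\le|O\setminus X|\le K$.

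Each of the $n$ episodes misses the top-$k$ in at most $d$ batches. By Lemma 1(4), it is in the band gap in at least $a$ of these. It is therefore outside $S_t$ in at most $w$ batches. To obtain (5), sum over $t$ the inequality

$$
|S_t\setminus O|=|S_t|-k+|O\setminus S_t|\le e+|O\setminus S_t|.\qquad\blacksquare
$$

### 4.3 Top-$k$ Approximation

We now come to the main upper bound. It applies to any $k$ persistent episodes, so their window frequencies need not be known.

**Theorem 1 (Error of persistent episodes).** *Let the window be admissible with $\varphi\ge1$, and let $O$ be any set of $k$ episodes from $\mathcal P$.*

*(a) With the second term omitted when $g=0$,*

$$
\operatorname{err}(O)\le\min\Big\{K,\ \frac{em+wK}{g}\Big\}.
$$

*In particular, $\operatorname{err}(O)\le8E_0$ when $\varphi\le m$.*

*(b) If (2) holds, then*

$$
\operatorname{err}(O)\le\frac{em}{\mu^*},\qquad \mu^*=\frac{a}{a+w}\min\{m,\,g+w\}.
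$$

*Here $\mu^*\ge\mu$. If $\varphi\le m$, then also $\mu^*\ge\dfrac{\sqrt{m\varphi}}{4(d+1)}\,\mu$.*

*Proof.* Write $\rho=\sqrt{m\varphi}$ and

$$
C=\{\beta\notin O:\sigma(\beta)\ge-d(d+1)\}.
$$

The $k$ members of $O$ have total height at least $-d(d+1)$, and hence so do the members of $T^*$. Thus $T^*\setminus O\subseteq C$.

(a) By Lemma 1(3), each member of $C$ contributes at least $g$ to the left side of (5). Hence $g|C|\le em+wK$. Together with Lemma 3, this proves the first bound.

Suppose $\varphi\le m$. We have $2q-1\le(2m+p-2)/p$. This is at most $2m$ for $p=1$, at most $m$ for $p=2$, and at most $3m/p$ for $p\ge3$. Since $\varphi<p+1$, it is at most $4m/\varphi$ in each case. Therefore

$$
K\le4M. \tag{6}
$$

If $d>\rho/2$, then $E_0\ge M/2$, so $K\le8E_0$. If $d\le\rho/2$, then $g\ge\rho/2$. Otherwise we would have $g<m$ and $g(g+1)+d(d+1)\le2g^2+2d^2<m\varphi$, contrary to the definition of $g$. The error is then at most $\min\{4M,\ 2(em+4dM)/\rho\}\le8E_0$.

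(b) Condition (2) gives $a\ge1$ and $m\varphi-d(d+1)>m\varphi/2>d(d+1)$. Consequently

$$
g\ge d+1,\qquad g\ge\min\{m,\rho/2\}. \tag{7}
$$

*Case (i): $w=0$.* Here $\mu^*=g$, and the proof of (a) gives $|C|\le em/g$. Both comparisons with $\mu$ follow from (7) and $\mu\le d+1$.

*Case (ii): $w>0$, so that $d=a+w$.* Let $s(\beta)$ count the batches with $\beta\in S_t$, and let $b(\beta)$ count those with $\beta$ in the band gap. Each band gap has at most $e$ members. From (5) and Lemma 1(4) we get

$$
\sum_{\beta\in C}s(\beta)\le em+wn,\qquad \sum_{\beta\in C}b(\beta)\le em-an.
$$

Adding $w/a$ times the second inequality to the first eliminates $n$:

$$
\sum_{\beta\in C}\Big(s(\beta)+\frac wa\,b(\beta)\Big)\le em\,\frac{a+w}{a}. \tag{8}
$$

Every summand is at least $\min\{m,g+w\}$. This is clear if $s(\beta)=m$. If $s(\beta)<m$ and $\beta$ is top-$k$ in some batch, then $s(\beta)\ge g$ and $b(\beta)\ge a$ by Lemma 1. If $\beta$ is never top-$k$, then $b(\beta)=s(\beta)\ge g>a$. So (8) gives $|C|\le em/\mu^*$.

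It remains to compare $\mu^*$ with $\mu$. By (2) and $\varphi/2<a+1$,

$$
m>\frac{d(d+1)}{a+1}=d+\frac{dw}{a+1}\ge d+w.
$$

With (7), this shows that $\min\{m,g+w\}\ge d+1+w$. Since $a(1+w)\ge a+w=d$,

$$
\mu^*\ge a+\frac{a(1+w)}d\ge a+1>\frac\varphi2\ge\mu.
$$

Finally, $\mu^*\ge ag/d$ and $\mu<2a$, so $\mu^*/\mu\ge g/(2d)$. For $\varphi\le m$, this is at least $\rho/(4d)$ by (7). ∎

The proof of (3) in [1] counts the non-persistent episodes of total height at least $-d(d+1)$. All of them belong to $C$, and the proof of part (b) bounds $|C|$. The improvement therefore does not depend on our convention for ties.

### 4.4 Voting and Deeper Mining

Theorem 1 lets us dispense with counts below the batchwise top-$k$. If such counts are available down to depth $D$, the following rule makes use of them.

**Algorithm $\mathrm{Vote}(D)$.**

1. Let $O$ consist of $k$ episodes that belong to the largest number of the sets $T_1,\dots,T_m$.
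2. Let $V$ be the set of episodes of height at least $-D$ in every batch. Their window frequencies are known exactly.
3. If $O\subseteq V$ or $D\ge m-1$, report the $k$ most frequent members of $V$, breaking ties by the fixed order. Otherwise report $O$.

We call step 1 alone *the vote*. It stores at most $m(k+e)$ episode names and uses none of $\Delta,\varphi,\epsilon,v$. Its output lies in $\mathcal P$ whenever $|\mathcal P|\ge k$, so it satisfies Theorem 1 for all such $v$ at once.

**Theorem 2 (Error at depth $D$).** *On an admissible window with $1\le\varphi\le m$, the error of $\mathrm{Vote}(D)$ is at most that of the vote, and at most $16E_D$. If $D\ge m-1$, the error is zero, with no assumption on separation.*

*Proof.* Suppose $x_s(\beta)<-(m-1)$ for some $s$. Every $\alpha\in T_s$ then satisfies

$$
\sigma(\alpha)-\sigma(\beta)>m(m-1)-2\sum_t|t-s|\ge0,
$$

because $f^t(\alpha)-f^t(\beta)$ changes by at most $2\Delta$ per batch. So $\beta\notin T^*$. Hence $T^*\subseteq V$ when $D\ge m-1$, and the output is exact.

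Now let $D<m-1$. If $O\subseteq V$, the output contains $T^*\cap V$, so its error is $|T^*\setminus V|\le\operatorname{err}(O)$. In all cases, therefore, the error is at most $\operatorname{err}(O)\le\min\{4M,8E_0\}$. This suffices if $D\le\sqrt{m\varphi}$, when $E_D=E_0$. It also suffices if $\sqrt{m\varphi}<D<4d$, when $E_D\ge M/4$.

In the remaining case, $D>\sqrt{m\varphi}$ and $D\ge4d$. Lemma 1(2) gives $O\subseteq V$. Take $\beta\in T^*\setminus V$ and a batch $s$ with $x_s(\beta)<-D$, and put $j=\lfloor D/2\rfloor$.

The $j+1$ batches nearest to $s$ are at distances at most $0,1,\dots,j$ from it. The heights of $\beta$ in these batches are negative and sum to less than $-j(j+1)$. If $\beta$ is top-$k$ in $u$ batches, its heights in those batches sum to at most $u(u+1)$ by (4). Since $\sigma(\beta)\ge-d(d+1)$,

$$
u(u+1)>j(j+1)-d(d+1)\ge(j-d)(j-d+1).
$$

Thus $u\ge j-d+1>D/4$. By (5) and (6),

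$$
|T^*\setminus V|\le\frac{4(em+wK)}D\le\frac{16(em+dM)}D.
$$

Together with the bound $4M$, this completes the proof. ∎

Corollary 1 of [1] treats $v=1$, $v=m$ and $v=\lfloor(m+1)/2\rfloor$. Under hypotheses of the form (2), its bounds are $\epsilon km/(m-1)$, $\epsilon km$ and $4\epsilon km^2/(m^2-1)$, respectively. These cases now read as follows.

**Corollary 1.** *Let the window be admissible with $\varphi\ge1$.*

1. *For $v=1$, the vote has error at most $(2\lceil m/\lfloor\varphi\rfloor\rceil-1)\epsilon k$. This equals $\epsilon k$ when $\varphi\ge m$.*
2. *For $v=m$, the vote has error at most $\epsilon km/\min\{m,\lfloor\sqrt{m\varphi}\rfloor\}$.*
3. *For $v\le\lfloor(m+1)/2\rfloor$, $\mathrm{Vote}(2d)$, which uses the mining threshold of [1], is exact.*

*Proof.* Parts 1 and 2 follow from Theorem 1(a). For $d=0$ we have $w=0$ and $g\ge\min\{m,\lfloor\sqrt{m\varphi}\rfloor\}$. In part 3 we have $2d\ge m-1$, so Theorem 2 applies. ∎

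## 5 Results

We first compare the guarantees at some concrete parameter values. We then construct streams on which they cannot be improved.

### 5.1 Comparison of Bounds

The table lists error bounds in multiples of $\epsilon k$. Every row satisfies (2).

| $m$ | $v$ | $\varphi$ | Bound (3) from [1] | Theorem 1(b) |
|---|---|---|---|---|
| 10 | 10 | 4 | 10 | 5/3 |
| 10 | 8 | 4 | 5 | 5/3 |
| 100 | 100 | 4 | 100 | 5 |
| 100 | 98 | 4 | 50 | 5 |
| 100 | 90 | 4 | 50 | 20 |

The constructions below are given as tables of nonnegative integer frequencies. Any such table is realized with $\ell=1$ by writing each symbol the required number of times.

They also apply to serial episodes of any size $\ell$. Write each symbol $A$ in one block of length $\ell f^t(A)$. The episode $A\to\cdots\to A$ then has frequency $f^t(A)$. An episode containing two different symbols has frequency at most $1$, since all its occurrences cross a common block boundary. Such episodes play no role once the additive constant $\theta$ in the constructions is large.

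### 5.2 The Exact Constant for High Persistence

When $d\le\varphi/2$, we can identify the leading constant.

**Theorem 3.** *Let $\varphi\ge1$, $d\le\varphi/2$ and $1\le e<k$. As $m/\varphi\to\infty$, the maximum error of $k$ persistent episodes, over all $\Delta$ and all admissible windows, is*

$$
(1+o(1))\min\Big\{k,\ e\sqrt{\frac m{2\varphi}}\Big\}.
$$

*The lower bound holds on windows with $|\mathcal P|=k$, and hence for every rule that selects from $\mathcal P$.*

*Proof. Upper bound.* Use $O$ and $C$ from the proof of Theorem 1. By Lemma 1(2), $O\subseteq S_t$, so $|S_t\setminus O|\le e$ for every $t$. At most $2e$ members of $C$ lie in $S_1\cup S_m$.

For any other $\beta\in C$, let $J=\{t:\beta\in S_t\}$ and $j=|J|$. Every run of $J$ has a neighbour in $J^c$ on both sides. A run of length $n$ thus has distance sum $\sum_{i=1}^n\lceil i/2\rceil$, which is superadditive in $n$ and at most $(n+1)^2/4$. The proof of Lemma 1(3) now gives

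$$
-d(d+1)<-m\varphi+(j+1)^2/2.
$$

Since $d(d+1)\le\varphi^2/2=o(m\varphi)$, we get $j\ge(1-o(1))\sqrt{2m\varphi}$. Hence $|C|\le2e+(1+o(1))em/\sqrt{2m\varphi}$. The error is also at most $k$.

*Lower bound.* Put $n=\lfloor\sqrt{m\varphi/2}\rfloor+1$. Choose a rational $\lambda$ with $\varphi<\lambda<2n^2/m$, and let $\Delta$ be its denominator. Let $\tau(t)=\operatorname{dist}(t,2n\mathbb Z)$, and let $\theta$ be a large integer.

Give $k$ *incumbent* episodes the frequencies $\Delta(\theta-\tau(t))$. Divide $\min\{k,e\lfloor m/(2n)\rfloor\}$ *challengers* into groups of size at most $e$, indexed by $1\le i\le\lfloor m/(2n)\rfloor$. A challenger in group $i$ has frequency

$$
\begin{cases}\Delta(\theta-\lambda+\tau(t))&\text{if }2n(i-1)<t<2ni,\\ \Delta(\theta-\lambda-\tau(t))&\text{otherwise.}\end{cases}
$$

The rate of change is at most $\Delta$. In each batch, all challengers outside one group are $\lambda\Delta>\varphi\Delta$ below the incumbents. As $e<k$, the incumbents have the $k$th frequency, and separation holds.

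A challenger is top-$k$ in fewer than $2n=o(m)$ batches, while $v\ge m-\varphi/2$. So for large $m/\varphi$, the set $\mathcal P$ is exactly the set of incumbents. Incumbents have total height $0$, and every challenger has total height $2n^2-m\lambda>0$. All challengers are therefore in $T^*$, and all are missed. Finally, $\lfloor m/(2n)\rfloor=(1+o(1))\sqrt{m/(2\varphi)}$. ∎

### 5.3 Lower Bounds for Arbitrary Algorithms

An algorithm need not restrict its output to persistent episodes. To defeat it anyway, we let the rank of a challenger depend on early behaviour that the algorithm either could not see or could not remember.

**Theorem 4 (Optimality).** *Let $m\ge625$, $1\le v\le m$, $1\le\varphi\le m$ and $k,e\ge2$.*

*(a) If $0\le D\le m/25$, every depth-$D$ miner has expected error at least $10^{-4}E_D$ on some admissible window.*

*(b) Let $\varphi\le m/625$ and $N\ge k$. Consider a randomized algorithm that has unrestricted access to the current batch but retains at most $N/6$ bits between batches. It has expected error at least $10^{-4}E_0$ on some admissible window over $N+k$ symbols.*

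*Proof.* We first assume $\varphi\le m/625$, and treat the rest of (a) in Step 6. For (b), set $D=0$. For (a), take any $N\ge k$. Put

$$
\Lambda=\max\{\sqrt{m\varphi},D\},\quad H=\lfloor\Lambda\rfloor+1,\quad \lambda=p+1,\quad z=\Big\lfloor\frac m{21H}\Big\rfloor.
$$

Since $25\le\Lambda\le m/25$, we have

$$
D<H\le1.04\Lambda,\qquad \varphi<\lambda\le H,\qquad m\lambda\le2H^2,\qquad z\ge\max\Big\{1,\frac m{44\Lambda}\Big\}. \tag{9}
$$

We take $\Delta=1$ and frequencies $\theta+y_t(\alpha)$, where $\theta$ is a large integer. There are $k$ incumbents and $N$ *dormant* episodes.

**Step 1: Frequency profiles.** Let $L\le2H$ be a positive multiple of $2p$, to be chosen in Step 2. Let $G$ be a multiple of $L$ in $[8H,10H]$. A *seat* is an interval of $G$ batches, and a *leave* is an interval of $L$ batches. All seats and leaves will lie in $[9H,m]$.

An incumbent either has $y_t=0$ throughout, or is assigned one leave $I$ and has $y_t=-\operatorname{dist}(t,\mathbb Z\setminus I)$.

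Dormant episode $i$ carries a bit $Z_i$. For $t\le8H$ its profile is

$$
y_t=\begin{cases}\min\{-\lambda,\ \max\{t-8H,-H\}\}&\text{if }Z_i=1,\\ \min\{-\lambda,\ t-8H\}&\text{if }Z_i=0.\end{cases}
$$

Exactly $R\le k-1$ dormant episodes, called challengers, are assigned one seat each. For $t>8H$, a challenger with seat $[s,s+G)$ has

$$
y_t=\max\{-\lambda,\ \min\{t-s,\ s+G-1-t\}\},
$$

and every other dormant episode has $y_t=-\lambda$. All profiles change by at most $1$ per batch.

A challenger has $y_t\ge0$ exactly on its seat. It has $-\varphi\le y_t<0$ exactly in the $p$ batches on either side of the seat. An incumbent has $y_t<0$ exactly on its leave. It has $-\varphi\le y_t<0$ exactly in the first $p$ and last $p$ batches of the leave.

**Step 2: Two schedules.** A *lane* with offset $o$, where $0\le o<L$, is a sequence of at most $z$ consecutive seats starting at batch $9H+o$. It fits in the window because $11H+10Hz\le m$.

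*Schedule I.* Take $L=2p$, no leaves, and $\lfloor e/2\rfloor$ lanes of offset $0$. Place in them a total of

$$
R_1=\min\{k-1,\ \lfloor e/2\rfloor z\}
$$

seats. In each batch, at least $k$ profiles are nonnegative and at most $k-1$ are positive. So $f^t_k=\theta$ and $x_t=y_t$. Each lane contributes at most two challengers to $S_t$, and all incumbents are persistent. The window is therefore admissible. By (9) and $\lfloor e/2\rfloor\ge e/3$,

$$
R_1\ge1,\qquad R_1\ge\frac1{132}\min\Big\{k,\frac{em}\Lambda\Big\}. \tag{10}
$$

*Schedule II, available when $d\ge2p$.* Put $b=\lfloor\min\{d,2H\}/(2p)\rfloor$ and $L=2pb$. Provide $\lfloor e/2\rfloor$ lanes for each of the offsets $0,2p,\dots,2p(b-1)$. Place in them a total of

$$
R_2=\min\{\lfloor kL/G\rfloor,\ b\lfloor e/2\rfloor z\}
$$

seats. Note that $R_2\le k/4$. Partition each seat into $G/L$ leaves, and assign all these leaves to distinct incumbents. This is possible because $R_2G/L\le k$.

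In every batch, the number of incumbents on leave equals the number of challengers in their seats. Hence exactly $k$ profiles are nonnegative and at most $k-1$ are positive. Again $f^t_k=\theta$ and $x_t=y_t$. Since $L\le d$, all incumbents are persistent.

A lane of offset $o$ contributes to the band gap of batch $t$ only if $t\in[s-p,s+p)$ for some $s\equiv9H+o\pmod L$. For each $t$, exactly one offset has this property. A lane contributes at most one incumbent and one challenger to any band gap. Thus $|S_t|\le k+2\lfloor e/2\rfloor$, and the window is admissible.

Put $d'=\min\{d,\Lambda\}$. Then $L\ge d'/2$ and $b\ge d'/(4\varphi)$. Using (9),

$$
\frac{kL}G\ge\frac{kd'}{21\Lambda},\qquad b\lfloor e/2\rfloor z\ge\frac{em}{\varphi}\cdot\frac{d'}{528\Lambda},\qquad\text{so}\quad R_2\ge\Big\lfloor\frac{Md'}{528\Lambda}\Big\rfloor. \tag{11}
$$

**Step 3: The number of challengers.** Use an available schedule with the most seats, and let $R\ge1$ be that number. If $d<2p$, then $dM\le2em$, and (10) gives $E_D\le396R$. Otherwise (10) and (11) give

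$$
E_D\le\min\Big\{k,\frac{em}\Lambda\Big\}+\frac{Md'}\Lambda\le132R+528(R+1)\le1188R.
$$

It therefore suffices to force an expected error of $R/8$.

**Step 4: The bits determine the answer.** An incumbent has total height $0$ or $-\frac L2(\frac L2+1)$. In either case its total height lies in $[-2H^2,0]$. A dormant episode without a seat has negative total height.

The heights of a challenger on its seat sum to $\frac G2(\frac G2-1)$, which lies in $[12H^2,25H^2]$. A challenger with bit $1$ therefore has

$$
\sigma\ge12H^2-8H^2-m\lambda>0.
$$

Fewer than $k$ episodes have positive total height, so this challenger is in $T^*$. A challenger with bit $0$ has

$$
\sigma\le25H^2-4H(8H-1)\le-3H^2.
$$

It ranks below all $k$ incumbents, so it is not in $T^*$.

Read an output $O$ as guessing bit $1$ for the challengers in $O$ and bit $0$ for the others. Every wrong guess belongs to the symmetric difference of $O$ and $T^*$. The number of wrong guesses is thus at most $2\operatorname{err}(O)$.

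**Step 5: The bits cannot be guessed.** Choose $Z=(Z_1,\dots,Z_N)$ uniformly at random. Independently, assign the seats to dormant episodes by a uniformly random injection $\pi$. The first $8H$ batches depend only on $Z$, and the later batches depend only on $\pi$. By averaging, we may fix the algorithm's random choices.

For (a), the two profiles of a dormant episode differ only when $t<7H$. Throughout that period, both are at most $-H<-D$. Everything shown to the miner is therefore a function of $\pi$ alone, and each guess is wrong with probability $1/2$.

For (b), we use the standard entropy argument for the index problem and random access codes [14, 15]. Let $U$ be the memory state after batch $8H$. Let $\delta_i$ be the least error probability of a predictor of $Z_i$ from $U$, and let $\bar\delta$ be the mean of the $\delta_i$. Write $\operatorname{Ent}$ for entropy and $h_2$ for the binary entropy function. Subadditivity, Fano's inequality and concavity give

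$$
\frac{5N}6\le\operatorname{Ent}(Z\mid U)\le\sum_i\operatorname{Ent}(Z_i\mid U)\le\sum_i h_2(\delta_i)\le Nh_2(\bar\delta).
$$

Since $h_2(1/4)<5/6$, we have $\bar\delta>1/4$. The output is a function of $(U,\pi)$, the injection $\pi$ is independent of $(Z,U)$, and the occupant of each seat is uniform. So the guess for each seat is wrong with probability at least $\bar\delta$.

In both cases the expected number of wrong guesses is at least $R/4$. The expected error is at least $R/8\ge10^{-4}E_D$.

**Step 6: Part (a) for $\varphi>m/625$.** Build the profiles of Step 1 with $1$ in place of $\varphi$, so that $\Lambda=\max\{\sqrt m,D\}\le m/25$. Take $L=2$, no leaves, and $N=R=\min\{k-1,e\}$ dormant episodes, each with a seat starting at $9H$. There are at most $k+e$ episodes in the table, so separation holds for the original $\varphi$. Steps 4 and 5 give expected error at least $R/8$. Since $E_D\le M\le625R$, the theorem follows. ∎

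Theorems 2 and 4(a) establish the rate $\Theta(E_D)$ stated in the introduction. For fixed $\ell$, the vote retains only $O(m(k+e)\log N)$ bits. For large $N$ it is therefore among the algorithms covered by Theorem 4(b), and it is optimal among them up to a constant factor.

## 6 Related work

The closest work is that of Patnaik et al. [1], with conference and journal versions [2, 3]. Our theorem numbers and comparisons refer to [1]. The model, the notion of persistence, the calculations behind Lemma 1 and the idea of counting time in the band gap are theirs. Their experiments also admit non-persistent episodes that pass the mining threshold, which anticipates step 3 of our algorithm. Their exact algorithm uses depth $2(m-1)$, which Theorem 2 halves. We know of no earlier improvement of (3), and of no earlier lower bound on the error in this model.

Manku and Motwani [5] approximate itemset counts over streams, and Wong and Fu [6] mine top-$k$ itemsets using Chernoff bounds and lossy counting. Feng, Swartworth and Woodruff [7] give tight space bounds for heavy hitters in sliding windows. These guarantees are not expressed through drift and separation, and they do not yield (1).

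Persistence is closely related to *durable* top-$k$ queries in temporal databases, studied by U et al. [8] and by Gao, Agarwal and Yang [9]. Ranking by a sum over an interval is the *aggregate* top-$k$ query of Jestes et al. [10]. That literature is concerned with answering each kind of query efficiently. Our upper bounds use only the table of frequencies, so they also limit how far the two answers can differ for any slowly changing, separated scores.

Fagin, Lotem and Naor [11] recover an aggregate top-$k$ by reading sorted lists adaptively. Their algorithms can return to a list and read further, which is impossible once a batch has been discarded. Selecting items by the number of list prefixes that contain them is a familiar device in rank aggregation [12, 13]. Our contribution is the analysis of this rule under drift and separation, and the proof that it is optimal.

## 7 Conclusions

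We have determined how accurately the top-$k$ episodes of a window can be recovered from its batches under bounded drift and top-$k$ separation. Any $k$ persistent episodes meet a bound at least as strong as that of [1]. For fixed $\varphi$ and $m-v$, the dependence on the window length falls from $m$ to $\sqrt m$. A vote over the batchwise top-$k$ lists attains this rate, and deeper mining improves the worst-case order only beyond depth $\sqrt{m\varphi}$.

Three questions remain open. We have not optimized the constants outside the range of Theorem 3. Our lower bound does not cover depths between $m/25$ and $m-1$, over which the error falls to zero. Finally, our constructions use ties at the $k$th frequency, as the model allows, and streams without ties may admit smaller errors.
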